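# Generalization of Sparse Mixture-of-Experts: Counterexamples and a Short Proof of a Corrected Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

A Sparse Mixture-of-Experts (SMoE) stores $T$ experts and evaluates $k$ of them on each input. The main theorem of Zhao et al. (arXiv:2410.13964) bounds its generalization error by the Rademacher complexity of one expert plus a term governed by the Natarajan dimension of the routing masks. We show that this theorem is false as stated, so it has no proof at full strength. For every $k\ge2$, the error can stay at $1/2$ while the bound tends to zero. For $k=1$, the bound is too small by a factor of order $T$. We then give a short proof of a corrected theorem of the same form. It makes two changes: the expert term is multiplied by a router load $\kappa\in[1,T]$, and the Natarajan dimension is taken over thresholded masks. Neither change can be omitted, and the dependence on $\kappa$ is optimal. For top-1 routing and for uniform weights, the corrected theorem needs only the original assumptions.

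## 1 Introduction

Sparse routing [3] lets a network gain experts without gaining much computation per input. It is natural to hope for a similar saving in data. Zhao et al. [1, Theorem 1], following [2], state a bound of this kind. It charges for a single expert, and it measures the router only through which experts are selected. Their argument uses seven auxiliary lemmas. An attempt to shorten it leads to a more basic question: **do the complexity of one expert and the complexity of the masks control the generalization error at all?**

They do not. We therefore cannot prove the theorem as stated, and we prove a corrected version instead. Our contributions are the following.

- We refute the bound with two one-dimensional examples that satisfy all of its hypotheses, and we locate the invalid step in its proof (Theorem 1).
- We prove a corrected bound with explicit constants, for all $k$ and $T$ and for arbitrary, possibly unbounded, expert classes (Theorem 2). The proof has one auxiliary lemma. It uses three classical facts, all of which [1] also uses without proof.
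- We show that the coefficient of the expert term is optimal up to a factor of two, and exactly optimal for top-1 routing (Proposition 3).

## 2 Related Works

**Generalization of Mixture-of-Experts.** The idea of grouping routers by their selections on the sample, and counting the groups with Natarajan's lemma, is taken from [1, 2]. Azran and Meir [5] gave earlier bounds that involve the complexity of the gates and the sum of the expert complexities. Akretche et al. [6] avoid that sum for stochastic gates whose probabilities vary by a bounded factor across inputs.

The closest recent work is that of Ghosh, Nguyen and Rinaldo [4]. For bounded experts and gates that are Lipschitz in their parameters, they prove least-squares rates that are linear in the total number of experts, with a matching minimax lower bound. The conclusion that sparsity does not remove the cost of the other experts is thus already in their paper. Proposition 3 uses the same device as their lower bound: each expert receives its own region of the input space. They also show that learning can fail when the masks have infinite Natarajan dimension. In Theorem 1(a) the mask is constant, and the failure comes from the weights. We know of no earlier explicit counterexample to the theorem of [1].

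**Tools from Learning Theory.** Our Lemma 4 combines the standard symmetrization argument [7] with the known bound on the Rademacher complexity of a finite union [8, 9]. We include its proof and claim no novelty for it. Treating a threshold as an extra input is the idea behind Pollard's pseudo-dimension [10].

## 3 Theoretical Analysis

We first recall the setting of [1]. We then state the counterexamples and the corrected bound, and examine what the bound says about sparsity.

### 3.1 Preliminaries

**Learning Problem.** Let $\mathcal Y\subseteq\mathbb R$ be an interval, and let $\mathcal D$ be a distribution on $\mathbb R^d\times\mathcal Y$. The sample $S=((x_i,y_i))_{i\le m}$ is drawn from $\mathcal D^m$. For a loss $\ell$, write
$$L_S(f)=\frac1m\sum_{i=1}^m\ell(f(x_i),y_i),\qquad L_{\mathcal D}(f)=\mathbb E\,\ell(f(x),y).$$
In [1], the labels are composed from $N$ tasks. This structure enters the theorem only through Assumption 1 below. As usual, all functions and suprema are assumed measurable.

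**Sparse Mixture-of-Experts.** A *router* $a$ selects a set $J(x)\subseteq[T]$ of size $k$. It outputs the softmax of logits $g(x)\in\mathbb R^T$ on $J(x)$, and zero elsewhere. Thus $a(x)$ is a probability vector with exactly $k$ nonzero entries. A *top-$k$* router selects the $k$ largest logits, with ties broken by index. Given an expert class $\mathcal H$ of maps $\mathbb R^d\to\mathcal Y$ and a router class $\mathcal A$, set
$$\mathcal F=\Big\{x\mapsto\sum_{j=1}^Ta_j(x)h_j(x):\ a\in\mathcal A,\ h_1,\dots,h_T\in\mathcal H\Big\}.$$
The *mask* of $a$ is the map $x\mapsto J(x)$, and $\mathcal M$ is the class of masks. The generalization error is
$$\Delta(S)=\sup_{f\in\mathcal F}|L_S(f)-L_{\mathcal D}(f)|.$$

**Complexity Metrics.** With independent uniform signs $\sigma_i$, the Rademacher complexities of a class $\mathcal G$ are
$$\mathcal R_m(\mathcal G,S)=\mathbb E_\sigma\sup_{f\in\mathcal G}\frac1m\sum_{i=1}^m\sigma_if(x_i),\qquad \mathcal R_m(\mathcal G)=\mathbb E_S\,\mathcal R_m(\mathcal G,S).$$
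A class of maps into a finite label set *shatters* a set $P$ if one can assign two distinct labels to each point of $P$ so that the class realizes all $2^{|P|}$ choices between them. The *Natarajan dimension* $\mathrm{NDim}$ is the largest size of a shattered set.

### 3.2 Generalization Error Analysis

The hypotheses of [1] are the following.

**Assumption 1.** The dimension $d_{\mathcal M}:=\mathrm{NDim}(\mathcal M)$ is $O(Nd_N)$, where $d_N$ is the dimension for a single task.

**Assumption 2.** The loss $\ell:\mathcal Y\times\mathcal Y\to[0,1]$ is $C$-Lipschitz in its first argument.

For $\delta\in(0,1)$, put
$$\varepsilon(v)=\sqrt{\frac{2kv\log T+v\log(2m)+\log(2/\delta)}{2m}}.$$
Theorem 1 of [1] asserts that, under these assumptions and with probability at least $1-\delta$,
$$\Delta(S)=O\big(4C\,\mathcal R_m(\mathcal H)+2\,\varepsilon(Nd_N)\big).\tag{1}$$
The statement in [1] leaves the supremum over $f$ implicit, and its proof makes it explicit. For a single $f$ fixed before sampling, (1) follows at once from Hoeffding's inequality, but that reading says nothing about a trained model.

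**Theorem 1 (The bound (1) is false).** *Let $d=1$, $\mathcal Y=[0,1]$ and $\ell(u,y)=|u-y|$. In each case below there are $\mathcal D$, $\mathcal H$ and a class $\mathcal A$ of top-$k$ routers, all independent of $m$, with a constant label and $d_{\mathcal M}=0$.*

*(a) For any $2\le k\le T$, we have $\mathcal R_m(\mathcal H)\le\frac1{2\sqrt m}$, yet $\Delta(S)\ge\frac12$ almost surely for every $m$.*

*(b) For $k=1$ and any $T$, we have $\mathcal R_m(\mathcal H)\to\frac1{2T}$, yet $\Delta(S)=1$ almost surely for every $m$.*

*In both cases, a model with zero training loss has the stated gap.*

The proof is in Appendix B. In (a), the right side of (1) tends to zero, so no implied constant independent of $m$ can work. In (b), the expression inside $O(\cdot)$ tends to $2/T$, so the implied constant must be at least $T/2$.

The invalid step is in the first lemma of the proof appendix of [1], and it also appears in [2]. There the weight vectors $a(x_1),\dots,a(x_m)$ are replaced by one vector $\lambda$ in the simplex. Each $a(x_i)$ does lie in the simplex, but these vectors vary with $i$, so a supremum over a common $\lambda$ is not an upper bound.

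Two quantities account for what this step loses.

**Definition 1.** The *load* of $\mathcal A$ is
$$\kappa=\sup_{a\in\mathcal A}\sum_{j=1}^T\sup_xa_j(x)\in[1,T].$$
The *thresholded mask* of a router $a$ is
$$\mu_a(x,t)=\{j:\ a_j(x)>t\,\|a(x)\|_\infty\},\qquad (x,t)\in\mathbb R^d\times[0,1).$$
We write $d_{\mathcal A}=\mathrm{NDim}\{\mu_a:a\in\mathcal A\}$.

The ordinary mask is the case $t=0$, so $d_{\mathcal M}\le d_{\mathcal A}$. We say that *masks determine weights* if any two routers in $\mathcal A$ that select the same experts at a point also have the same weights there. This always holds for $k=1$, and it holds when all nonzero weights equal $1/k$.

**Theorem 2 (Corrected bound).** *Under Assumption 2, if $d_{\mathcal A}<\infty$, then with probability at least $1-\delta$,*
$$\Delta(S)\le2C(\kappa+1)\,\mathcal R_m(\mathcal H)+3\,\varepsilon(d_{\mathcal A}).\tag{2}$$
*If masks determine weights, then under Assumptions 1 and 2 alone, with probability at least $1-\delta$,*
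$$\Delta(S)\le2C\kappa\,\mathcal R_m(\mathcal H)+3\,\varepsilon(d_{\mathcal M}).\tag{3}$$

In particular, (1) holds exactly as written when $\kappa=O(1)$ and either masks determine weights or $d_{\mathcal A}=O(Nd_N)$.

The proof is in Appendix A. We fix the sample and sort the routers into groups whose weights nearly agree on it. Within a group, one representative can stand in for every router. The supremum then separates over the experts, and each expert costs its largest weight. The groups are combined while the sample is still fixed, so we need neither the ghost-sample tail inequality of [1] nor any conditioning on a sample-dependent mask.

### 3.3 Optimality and Sparsity Analysis

The factor $\kappa$ is forced by essentially every individual router.

**Proposition 3.** *Let $a\in\mathcal A$, and let $X_1,\dots,X_T\subset\mathbb R^d$ be disjoint open balls. For the absolute loss on $[0,1]$, there are $\mathcal H$ and $\mathcal D$ with $\mathcal R_m(\mathcal H)\to\frac1{2T}$ such that, almost surely for every $m$,*
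$$\Delta(S)\ge\frac1T\sum_{j=1}^T\inf_{x\in X_j}a_j(x).$$

Hence any bound $\Delta(S)\le K\mathcal R_m(\mathcal H)+o(1)$ that is valid for all $\mathcal H$ and $\mathcal D$ needs $K\ge2\sum_j\inf_{X_j}a_j$. Suppose that each weight of each router comes arbitrarily close to its supremum on nonempty open sets. Choosing small disjoint balls inside those sets gives $K\ge2\kappa$. Since $C=1$ here, this matches (3) exactly and (2) within a factor of two.

**Both Corrections Are Needed.** The example in Theorem 1(a) has $\kappa=3/2$, so $d_{\mathcal A}$ cannot be replaced by $d_{\mathcal M}$ in (2). The example in Theorem 1(b) has $d_{\mathcal A}=0$, so $\kappa$ cannot be replaced by a constant.

**$k$ Dependence (Selected Experts).** Uniform weights give $\kappa\le T/k$. The original assumptions then yield
$$\Delta(S)\le\frac{2CT}{k}\,\mathcal R_m(\mathcal H)+O\big(\varepsilon(Nd_N)\big).$$
This covers all routers with $k=1$. Activating more experts lowers the first term and raises the second.

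**$T$ Dependence (Total Experts).** Consider all top-$k$ routers with affine logits, where $T\ge2$. Then $d_{\mathcal A}=O(Td\log T)$, so Theorem 2 applies. For every $k$, this class has $\kappa=T$ and forces $K\ge2T$ (Lemma 5). The linear dependence on $T$ is therefore present for the usual router.

## 4 Conclusion

The bound (1) fails for two independent reasons. Mixing weights can memorize a sample while the mask stays fixed, and different experts can overfit different regions. Thresholded masks account for the first effect and the load accounts for the second. With these two changes, a bound of the original form follows from a short grouping argument. Our results do not bear on the experiments of [1].

## Appendix A. Complete Proof of the Corrected Bound

We use three classical facts.

- **Bounded differences** [11]. Let $Z$ be a function of $m$ independent variables that changes by at most $1/m$ when one variable changes. Then $\mathbb Ee^{\lambda(Z-\mathbb EZ)}\le e^{\lambda^2/(8m)}$ and $\mathbb P(Z-\mathbb EZ>t)\le e^{-2mt^2}$ for all $\lambda,t>0$.
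- **Contraction** [12; 14, Lemma 26.9]. If $\phi_1,\dots,\phi_m:\mathcal Y\to\mathbb R$ are $L$-Lipschitz and $U\subseteq\mathcal Y^m$, then $\mathbb E_\sigma\sup_{u\in U}\sum_i\sigma_i\phi_i(u_i)\le L\,\mathbb E_\sigma\sup_{u\in U}\sum_i\sigma_iu_i$.
- **Natarajan's lemma** [13; 14, Lemma 29.4]. A class with at most $q$ labels and Natarajan dimension $v$ has at most $p^vq^{2v}$ restrictions to a set of $p$ points.

**Proof of Theorem 2.** We may assume that $\mathcal R_m(\mathcal H)<\infty$. Fix a sample $S$ for which $r=\mathcal R_m(\mathcal H,S)$ is finite, and put $v=d_{\mathcal A}$ and $n=2km$.

*Grouping the routers.* Place two routers in the same group if their thresholded masks agree at all points $(x_i,s/n)$, where $i\in[m]$ and $s\in\{0,\dots,n-1\}$. Each value of a thresholded mask is a nonempty set of at most $k$ indices, and there are at most $T^k$ such sets. By Natarajan's lemma, the number of groups is at most
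$$\Gamma=(2km^2)^v\,T^{2kv}.$$

Let $a,b$ be in the same group, and fix $i$. The vectors $w=a(x_i)/\|a(x_i)\|_\infty$ and $w'=b(x_i)/\|b(x_i)\|_\infty$ have the same support, and their entries differ by at most $1/n$. Since $\|w\|_1\ge1$,
$$\|a(x_i)-b(x_i)\|_1=\Big\|\frac w{\|w\|_1}-\frac{w'}{\|w'\|_1}\Big\|_1\le\frac{2\|w-w'\|_1}{\|w\|_1}\le\frac{2k}n=\frac1m.\tag{4}$$

*Bounding one group.* Apply contraction with $\phi_i$ the identity and all other maps zero. This gives
$$\tfrac12\Big(\sup_{h\in\mathcal H}h(x_i)-\inf_{h\in\mathcal H}h(x_i)\Big)=\mathbb E_\sigma\sup_{h\in\mathcal H}\sigma_ih(x_i)\le mr.$$
So all the values $h(x_i)$ lie within $mr$ of some number $c_i$. The entries of $a(x_i)-b(x_i)$ sum to zero, and hence (4) gives, for any experts $h_j$,
$$\Big|\sum_j\big(a_j(x_i)-b_j(x_i)\big)h_j(x_i)\Big|=\Big|\sum_j\big(a_j(x_i)-b_j(x_i)\big)\big(h_j(x_i)-c_i\big)\Big|\le r.$$

Let $\mathcal G\subseteq\mathcal F$ consist of the models whose router is in the group of $b$. Replacing that router by $b$ moves each prediction on $S$ by at most $r$. Therefore
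$$\mathcal R_m(\mathcal G,S)\le r+\sum_{j=1}^T\mathbb E_\sigma\sup_{h\in\mathcal H}\frac1m\sum_{i=1}^m\sigma_ib_j(x_i)h(x_i)\le r+r\sum_{j=1}^T\max_ib_j(x_i)\le(\kappa+1)r.\tag{5}$$
The second inequality is contraction with $\phi_i(u)=b_j(x_i)u$.

*Combining the groups.* Apply Lemma 4 below with $\rho(S)=(\kappa+1)\mathcal R_m(\mathcal H,S)$. Put $B=2kv\log T+v\log(2m)$. Since $k\le T$, we have $\log\Gamma\le2B$. By Cauchy–Schwarz,
$$2\sqrt{2B}+\sqrt{\log(2/\delta)}\le3\sqrt{B+\log(2/\delta)},$$
which proves (2).

If masks determine weights, take $v=d_{\mathcal M}$ and group the routers by their ordinary masks on $x_1,\dots,x_m$. There are at most $m^vT^{2kv}\le\Gamma$ groups. Within a group $a(x_i)=b(x_i)$, so the additive $r$ in (5) disappears. This proves (3). ∎

**Lemma 4.** *Let Assumption 2 hold. Suppose that, for almost every $S$, the class $\mathcal F$ is a union of at most $\Gamma$ nonempty subclasses $\mathcal G$, which may depend on $S$, each with $\mathcal R_m(\mathcal G,S)\le\rho(S)$. Then with probability at least $1-\delta$,*
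$$\Delta(S)\le2C\,\mathbb E\rho+2\sqrt{\frac{\log\Gamma}{2m}}+\sqrt{\frac{\log(2/\delta)}{2m}}.$$

**Proof.** Write $z_i=(x_i,y_i)$ and $\ell_f(x,y)=\ell(f(x),y)-\frac12$. Set
$$Z_{\mathcal G}=\sup_{f\in\mathcal G}\frac1m\sum_i\sigma_i\ell_f(z_i).$$
Fix $S$. Contraction gives $\mathbb E_\sigma Z_{\mathcal G}\le C\rho(S)$. Since $|\ell_f|\le\frac12$, flipping one sign changes $Z_{\mathcal G}$ by at most $1/m$. As $Z_{\mathcal F}=\max_{\mathcal G}Z_{\mathcal G}$, Jensen's inequality and bounded differences give, for all $\lambda>0$,
$$\mathbb E_\sigma Z_{\mathcal F}\le\frac1\lambda\log\sum_{\mathcal G}\mathbb E_\sigma e^{\lambda Z_{\mathcal G}}\le C\rho(S)+\frac{\log\Gamma}\lambda+\frac\lambda{8m}.$$
The infimum over $\lambda$ is $C\rho(S)+\sqrt{\log\Gamma/(2m)}$.

Now let $\Phi_\pm=\sup_f\pm(L_{\mathcal D}(f)-L_S(f))$, and let $(z_i')$ be an independent copy of $S$. By Jensen's inequality, and because swapping $z_i$ with $z_i'$ preserves the joint law,
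$$\mathbb E\Phi_\pm\le\mathbb E\sup_f\frac1m\sum_i\sigma_i\big(\ell_f(z_i')-\ell_f(z_i)\big)\le2\,\mathbb EZ_{\mathcal F}.$$
Changing one sample point changes $\Phi_\pm$ by at most $1/m$. So each of $\Phi_\pm$ exceeds its mean by more than $\sqrt{\log(2/\delta)/(2m)}$ with probability at most $\delta/2$. The claim follows because $\Delta=\max(\Phi_+,\Phi_-)$. ∎

## Appendix B. Proofs of the Counterexamples and of Optimality

Throughout this appendix, $S_x=\{x_1,\dots,x_m\}$.

**Proof of Theorem 1(a).** Let $x$ be uniform on $[0,1]$ and let $y=\frac14$. Let $\mathcal H$ consist of the constant functions $0$ and $1$. Then
$$\mathcal R_m(\mathcal H)=\frac1{2m}\mathbb E\Big|\sum_i\sigma_i\Big|\le\frac1{2\sqrt m}.$$
For each finite set $E\subset\mathbb R$, include in $\mathcal A$ the top-$k$ router with logits
$$g_1(x)=\log(k-1)+\begin{cases}-\log3,&x\in E,\\ \log3,&x\notin E,\end{cases}\qquad g_2=\dots=g_k=0,\qquad g_j=-2\ \ (j>k).$$
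Since $\log3<2$, every router selects $\{1,\dots,k\}$ at every input. Thus $d_{\mathcal M}=0$. The weight $a_1$ equals $\frac14$ on $E$ and $\frac34$ elsewhere. The other $k-1$ selected experts share the remaining weight equally, so $\kappa=\frac32$.

Given $S$, choose $E=S_x$, $h_1=1$ and $h_2=\dots=h_T=0$. The resulting model is $f=a_1$. It has $L_S(f)=0$ and $L_{\mathcal D}(f)=\frac12$. ∎

**Proof of Proposition 3.** Draw $j$ uniformly from $[T]$, draw $x$ uniformly from $X_j$, and set $y=0$. Let
$$\mathcal H=\{\mathbf 1_{X_j\setminus E}:\ j\in[T],\ E\text{ finite}\}.$$
The sample points are almost surely distinct, so the best choice of $E$ removes exactly those with a negative sign. Hence
$$\mathcal R_m(\mathcal H)=\mathbb E\max_{j\le T}\frac{\#\{i:x_i\in X_j,\ \sigma_i=1\}}m\longrightarrow\frac1{2T},$$
by the law of large numbers and bounded convergence.

Given $S$, use the router $a$ with the experts $h_j=\mathbf 1_{X_j\setminus S_x}$. The resulting model $f$ vanishes on $S_x$ and equals $a_j$ almost everywhere on $X_j$. Thus $L_S(f)=0$ and $L_{\mathcal D}(f)\ge\frac1T\sum_j\inf_{X_j}a_j$. ∎

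**Proof of Theorem 1(b).** Let $\mathcal A$ contain only the top-1 router with logits $g_j(x)=2jx-j^2$. Then $d_{\mathcal M}=d_{\mathcal A}=0$. Since $g_j(x)=x^2-(x-j)^2$, this router selects the index nearest to $x$. So $a_j=1$ on $X_j=(j-\frac14,j+\frac14)$. The construction in Proposition 3 gives $\mathcal R_m(\mathcal H)\to\frac1{2T}$ and a model with $L_S(f)=0$ and $L_{\mathcal D}(f)=1$. ∎

**Lemma 5 (Affine routers).** *Let $T\ge2$, and let $\mathcal A$ consist of all top-$k$ routers with affine logits on $\mathbb R^d$. Then $d_{\mathcal A}=O(Td\log T)$. Moreover, there are disjoint open balls $X_j$ with $\sup_{a\in\mathcal A}\sum_j\inf_{X_j}a_j=T$, so $\kappa=T$.*

**Proof.** The first claim is the standard count of sign patterns, which [4] uses for ordinary masks. Suppose that $s$ points $(x_i,t_i)$ are shattered. If $l$ is the index of the largest logit and $j$ is selected, then $a_j/\|a\|_\infty=e^{g_j-g_l}$. So the values $\mu_a(x_i,t_i)$ are determined by the outcomes of the tests
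$$g_j(x_i)-g_l(x_i)>0\qquad\text{and, when }t_i>0,\qquad g_j(x_i)-g_l(x_i)>\log t_i,$$
over all $i,j,l$. There are at most $2T^2s$ tests.

Append a coordinate $1$ to the router's parameter vector. Each test then becomes a homogeneous linear inequality in dimension $p=T(d+1)+1$. Homogeneous halfspaces in $\mathbb R^p$ have VC dimension $p$, so by Sauer's lemma $q\ge p$ such tests have at most $(eq/p)^p$ joint outcomes [14, Chapters 6 and 9]. Thus either $s<p$ or $2^{s/p}\le2eT^2s/p$. In both cases $s=O(p\log T)$.

For the second claim, let $e_1$ be the first coordinate vector, and let $X_j$ be the ball of radius $\frac14$ about $je_1$. Take $g_j(x)=\beta\,(2j\langle x,e_1\rangle-j^2)$ with $\beta>0$. On $X_j$ we have $g_j-g_l\ge\beta/2$ for all $l\ne j$. Hence
$$\inf_{X_j}a_j\ge\frac1{1+(k-1)e^{-\beta/2}},$$
which tends to $1$ as $\beta\to\infty$. ∎
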